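# A Gaussian Comparison Theorem for Local Partial Correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Gaussian vector, the partial correlations determine how strongly any group of variables depends on any other. We show that a version of the local Gaussian partial correlation (LGPC) does the same, by way of sharp inequalities, for smooth positive densities on a box with integrable sections. This version is computed on a conditional normal scale. Suppose that the LGPC matrix lies everywhere between two non-negative matrices $B$ and $A$, entry by entry, and that $\mathbf I-A$ is positive definite. Then every conditional mutual information and every conditional maximal correlation lies between its values in the Gaussian models with partial correlations $B$ and $A$. The upper bounds need only bounds on absolute values. When the LGPCs are non-negative and the mutual informations are finite, the lower bound on information needs only geometric means, and it comes with a quantitative FKG inequality. When the local precision matrices are positive definite, the Gibbs sampler has at least the spectral gap of its worst local Gaussian approximation. Finally, the LGPCs are constants in $(-1,1)$ exactly for Gaussian copulas. The results concern population quantities and do not assume log-concavity.

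## 1 Introduction

Much of multivariate statistics rests on one feature of the Gaussian distribution. Once the partial correlation of each pair given all other variables is known, so is the strength of every other dependence in the system. Graphical models, path analysis and linear measures of Granger causality all use this fact, and it fails outside the Gaussian family.

Otneim and Tjøstheim (2019) proposed to recover the Gaussian calculus by approximating a density with a different Gaussian at each point. The partial correlation of the approximation is their *local Gaussian partial correlation* (LGPC). They study its zeros, its estimation and its use in testing. A main attraction of the idea is that the result can be read as an ordinary partial correlation. To our knowledge, no theorem has supported this reading of its *size*. If a local correlation stays between $0.3$ and $0.5$, is the dependence between those of Gaussian pairs with these correlations? In a network, do the local values control the dependence between distant variables, after the others have been integrated out?

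We answer both questions affirmatively, with no loss in the constants, for a suitable choice of local approximation. The choice is to use *conditional* normal scores where Otneim and Tjøstheim use marginal ones, and to match the log-density to second order. Let $\alpha(x)$ be the resulting matrix of LGPCs of a smooth positive density, and let $G^A$ be Gaussian with partial correlations $A$. We prove that if $0\le B\le\alpha(x)\le A$ entrywise for all $x$, with $\mathbf I-A$ positive definite, then

$$
I(G^B_S;G^B_T\mid G^B_C)\;\le\; I(X_S;X_T\mid X_C)\;\le\; I(G^A_S;G^A_T\mid G^A_C)
$$

for all disjoint sets $S,T,C$. Here $I$ is mutual information. The same holds for maximal correlation.

The two sides have different proofs. The upper bound comes from writing functions as divergences of triangular vector fields. The lower bound comes from showing that the Gaussian rule for eliminating a variable survives, as an inequality, for geometric means of local quantities.

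Section 2 recalls the Gaussian facts and Section 3 defines the LGPC. Section 4 contains the theorems and examples. Earlier work, including the sources of the ideas that we use, is discussed in Section 5. The proofs are in the Appendix.

## 2 Partial correlation and global dependence

Let $X=(X_1,\dots,X_p)$, $p\ge2$. We write $X_S$ for a subvector, $X_{-i}$ for all components but $X_i$, and $E_i$, $\operatorname{Cov}_i$, $\operatorname{Var}_i$ for moments conditional on $X_{-i}$. The sets $S,T,C$ are always disjoint, with $S$ and $T$ non-empty. They need not cover all indices. Inequalities between matrices are entrywise, except when written $\preceq$ or $\succeq$.

We consider three global measures of dependence.

1. The mutual information $I(X_S;X_T\mid X_C)$. It is the average of $I(X_S;X_T\mid X_C=x_C)$, the mutual information in the conditional law.
2. The maximal correlation $r(X_S,X_T)=\sup\operatorname{Corr}(g(X_S),h(X_T))$. Its conditional version $r(X_S,X_T\mid X_C=x_C)$ underlies the test of Huang (2010).
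3. The largest number $\lambda(X)$ such that
$$
\lambda(X)\operatorname{Var} g\le\sum_{i=1}^pE(g-E_ig)^2\qquad\text{for all }g\in L^2 .
$$
This is the Efron–Stein inequality for dependent variables, and $\lambda(X)/p$ is the spectral gap of the random scan Gibbs sampler.

Let $A$ be symmetric with zero diagonal and with $\mathbf I-A$ positive definite. Then $G^A\sim\mathcal N(0,(\mathbf I-A)^{-1})$ has partial correlations $A_{ij}$, and $\lambda(G^A)=\lambda_{\min}(\mathbf I-A)$ (Amit 1996). The maximal correlation of two Gaussian blocks is their largest canonical correlation (Lancaster 1957; Kolmogorov and Rozanov 1960). If $(G_S,G_T)$ has precision matrix $L$, it equals

$$
r(G_S,G_T)=\big\|L_{TT}^{-1/2}L_{TS}L_{SS}^{-1/2}\big\|. \tag{1}
$$

If $S$ is a single index, then $I(G_S;G_T)=-\frac12\log\{1-r(G_S,G_T)^2\}$.

## 3 The LGPC on the conditional normal scale

### 3.1 Definition

A *box* is a product of intervals. **We assume throughout** that $X$ has a strictly positive $C^\infty$ density $f$ on an open box $\Omega$, possibly $\mathbb R^p$, and that $f$ remains integrable when any of its arguments are held fixed. All conditional laws are then defined at every point, and they satisfy the same assumption.

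Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Put

$$
N_i(x)=\Phi^{-1}\{F(x_i\mid x_{-i})\},\qquad
\sigma_i(x)=\frac1{\partial_iN_i(x)}=\frac{\phi(N_i(x))}{f(x_i\mid x_{-i})},\qquad
\gamma_{ij}=\partial_i\partial_j\log f .
$$

Thus $\sigma_i(x)$ is the standard deviation of the normal distribution function that is tangent to $F(\cdot\mid x_{-i})$ at $x_i$. We define the LGPC by

$$
\alpha_{ij}(x)=\sigma_i(x)\,\sigma_j(x)\,\gamma_{ij}(x)\quad(i\ne j),\qquad \alpha_{ii}=0. \tag{2}
$$

To see the local Gaussian behind (2), fix $x$ and transform the $i$th coordinate by $t\mapsto N_i(t,x_{-i})$, for each $i$. At the image of $x$, the transformed log-density has Hessian $-(\mathbf I-\alpha(x))$. Hence $\mathbf I-\alpha(x)$, when positive definite, is the precision matrix of the Gaussian function having second order contact with the transformed density.

The same matching can be done on one fixed scale. If $\partial_i^2\log f<0$ for all $i$, put

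$$
\sigma_i^\circ=(-\partial_i^2\log f)^{-1/2},\qquad \alpha^\circ_{ij}=\sigma_i^\circ\sigma_j^\circ\gamma_{ij}\quad(i\neq j),\qquad\alpha^\circ_{ii}=0 .
$$

This is the target of a local likelihood fit of a Gaussian with free level, mean and covariance (Hjort and Jones 1996; Loader 1996). Our upper bounds on dependence hold for both $\alpha$ and $\alpha^\circ$. The lower bounds are for $\alpha$.

Both versions differ from the constrained fits computed by Otneim and Tjøstheim (2019), about which our theorems make no claim. For their pairwise fit no such upper bound is possible. The density $\phi(x_1)\phi(x_2)\phi(x_3)(1+\frac12\sin x_1\sin x_2\sin x_3)$ has independent pairs, so the pairwise fit returns zero, although $I(X_1;X_2\mid X_3)>0$.

### 3.2 Properties

1. The LGPC is invariant under increasing diffeomorphisms of the coordinates. Reversing $X_i$ changes the sign of each $\alpha_{ij}$.
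2. For Gaussian $X$, it is the ordinary partial correlation.
3. We have $\alpha_{ij}\equiv0$ if and only if $X_i$ and $X_j$ are independent given the other variables. All $\alpha_{ij}$ are non-negative if and only if $f$ is multivariate totally positive of order two (MTP$_2$).
4. The LGPC matrix of the law given $X_C=x_C$ is the corresponding submatrix of $\alpha(x)$.

Properties 1 and 4 follow directly from (2). For Property 2, a Gaussian with precision matrix $L$ has $\sigma_i=L_{ii}^{-1/2}$ and $\gamma_{ij}=-L_{ij}$. For Property 3, $\gamma_{ij}\equiv0$ on a box means that $\log f$ is a function of $x_{-i}$ plus a function of $x_{-j}$. The condition $\gamma_{ij}\ge0$ for all $i\neq j$ is the smooth form of MTP$_2$ (Karlin and Rinott 1980).

The value of $\alpha_{ij}$ at a single point may lie outside $[-1,1]$. Theorem 2 shows that, under its conditions, the geometric means of the $\alpha_{ij}$ nevertheless form a valid matrix of partial correlations.

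## 4 Bounding conditional dependence via the LGPC

### 4.1 The comparison theorems

We state the upper bound for an arbitrary sub-box, so that it can be applied to one part of a distribution.

**Theorem 1.** *Let $Q\subseteq\Omega$ be an open box, and let $Y$ have the law of $X$ given $X\in Q$. Assume that:*

1. *$A$ is symmetric and non-negative with zero diagonal, and $\mathbf I-A$ is positive definite.*
2. *$|\alpha_{ij}(x)|\le A_{ij}$ for all $i,j$ and all $x\in Q$.*

*Then, for all $S,T,C$ and every $y_C$,*

$$
I(Y_S;Y_T\mid Y_C=y_C)\le I(G^A_S;G^A_T\mid G^A_C),\qquad
r(Y_S,Y_T\mid Y_C=y_C)\le r(G^A_S,G^A_T\mid G^A_C).
$$

*The same holds with $\alpha^\circ$ in place of $\alpha$, if it is defined on $Q$.*

For the lower bound, an average is enough. For $u\ge0$ let $\operatorname{GM}(u)=\exp E\log u(X)$. We set $\operatorname{GM}(u)=0$ if the negative part of $\log u$ is not integrable. A function is called *increasing* if it is non-decreasing in each argument.

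**Theorem 2.** *Assume that:*

1. *$\alpha_{ij}(x)\ge0$ for all $i,j$ and $x$.*
2. *$I(X_i;X_{-i})<\infty$ for all $i$.*
3. *$B$ is a real symmetric matrix with zero diagonal, and $0\le B_{ij}\le\operatorname{GM}(\alpha_{ij})$.*

*Then $\mathbf I-B$ is positive definite, and:*

*(a) $I(X_S;X_T\mid X_C)\ge I(G^B_S;G^B_T\mid G^B_C)$ for all $S,T,C$.*

*(b) $r(X_S,X_T)\ge r(G^B_S,G^B_T)$ for all $S,T$, and $\lambda(X)\le\lambda_{\min}(\mathbf I-B)$.*

*(c) Let $g,h$ be smooth, increasing and square integrable. If $u,w\in[0,\infty)^p$ satisfy $u_i\le\operatorname{GM}(\sigma_i\partial_ig)$ and $w_i\le\operatorname{GM}(\sigma_i\partial_ih)$ for all $i$, then*

$$
\operatorname{Cov}(g(X),h(X))\ge u^\top(\mathbf I-B)^{-1}w=\sum_{m\ge0}u^\top B^mw .
$$

The FKG inequality says that this covariance is non-negative. Part (c) says that each walk in the graph contributes at least what it contributes in the Gaussian walk-sum formula (Malioutov, Johnson and Willsky 2006). The proofs of Theorems 1 and 2 are in Sections 7.3 and 7.5. Together they give the main result.

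**Corollary 1.** *Let $A$ be as in Theorem 1 and let $B$ be symmetric. If $0\le B\le\alpha(x)\le A$ for all $x$, then, for all $S,T,C$ and every $x_C$,*

$$
I(G^B_S;G^B_T\mid G^B_C)\le I(X_S;X_T\mid X_C=x_C)\le I(G^A_S;G^A_T\mid G^A_C),
$$

$$
r(G^B_S,G^B_T\mid G^B_C)\le r(X_S,X_T\mid X_C=x_C)\le r(G^A_S,G^A_T\mid G^A_C).
$$

*Proof.* By Property 4, both theorems can be applied to the conditional law. Theorem 1 supplies condition 2 of Theorem 2. ∎

None of these bounds can be improved, since $X=G^A$ attains all upper bounds and $X=G^B$ attains all lower bounds.

### 4.2 Mixed signs and constant values

Taking absolute values discards cancellation between paths. The next result keeps the signs and uses each local Gaussian as it is.

**Theorem 3.** *Assume that $\mathbf I-\alpha(x)$ is positive definite for all $x$. Then*

$$
\lambda(X)\ge\inf_x\lambda_{\min}(\mathbf I-\alpha(x)).
$$

*If $S\cup T=\{1,\dots,p\}$, then also $r(X_S,X_T)\le\sup_x r\big(G^{\alpha(x)}_S,G^{\alpha(x)}_T\big)$. The same holds with $\alpha^\circ$ in place of $\alpha$, if it is defined on $\Omega$.*

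When the two sides of Corollary 1 meet, we obtain a converse to Properties 1 and 2.

**Theorem 4.** *Each $\alpha_{ij}$ is a constant in $(-1,1)$ if and only if $X$ has a Gaussian copula.*

See Sections 7.3 and 7.6 for the proofs.

### 4.3 Examples

#### 4.3.1 A network that need not be log-concave

Let $f\propto\exp\{-\frac12|x|^2+\sum_{i<j}J_{ij}x_ix_j+\sum_iw_i(x_i)\}$. Here $J\ge0$ is symmetric with zero diagonal, each $w_i$ is smooth with $\sup w_i-\inf w_i\le c$, and $\mathbf I-e^{2c}J$ is positive definite. The conditional densities may have any number of modes.

The function $\psi=\phi\circ\Phi^{-1}$ is concave, symmetric about $1/2$, and zero at $0$. Therefore $\psi(F_1)\le\kappa\psi(F_2)$ whenever two densities on the line satisfy $f_1\le\kappa f_2$. Comparing $f(\cdot\mid x_{-i})$ with a normal density in both directions gives $e^{-c}\le\sigma_i\le e^c$. Corollary 1 applies with $B=e^{-2c}J$ and $A=e^{2c}J$.

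#### 4.3.2 The entropy power inequality

Let $X_1$ have finite variance and finite differential entropy $\mathcal H(X_1)$. Let $X_2=X_1+\tau\varepsilon$, with $\varepsilon$ independent and standard normal. Write $\nu_i=e^{2\mathcal H(X_i)}/(2\pi e)$. Then

$$
\gamma_{12}=\tau^{-2},\qquad \sigma_2=\tau,\qquad \operatorname{GM}(\sigma_1)^2=\nu_1\tau^2/\nu_2,\qquad e^{-2I(X_1;X_2)}=\tau^2/\nu_2 .
$$

Theorem 2(a) reads $\nu_2\ge\nu_1+\tau^2$. Shannon's entropy power inequality with one Gaussian summand is thus a special case.

#### 4.3.3 Gibbs sampling without a condition number

For $f=e^{-U}$ with $\nabla^2U$ positive definite, Theorem 3 for $\alpha^\circ$ says that

$$
\nabla^2U(x)\succeq\lambda\operatorname{diag}\nabla^2U(x)\ \text{ for all }x\quad\Longrightarrow\quad\lambda(X)\ge\lambda. \tag{3}
$$

Take $U=\sum_i(\frac12x_i^2+x_i^4)+\beta\sum_{i\sim j}(x_i-x_j)^4+\text{const}$, on a graph of maximal degree $\Delta$, with $\beta>0$. The mixed derivatives are unbounded. On an edge with $|x_i|\le|x_j|$, however,

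$$
(x_i-x_j)^2(u_i^2+u_j^2)\le2(x_i-x_j)^2(u_i-u_j)^2+12x_j^2u_j^2 .
$$

Summing over the edges verifies (3) with $\lambda=1/(2+12\beta\Delta)$, for every $\beta$ and every $p$.

#### 4.3.4 Granger causality

Let $X$ be a finite stretch of a bivariate time series. Take $S$ to be the present of one series, $C$ its past, and $T$ the past of the other. Then $I(X_S;X_T\mid X_C)$ is the transfer entropy, which for Gaussian series is half the linear measure of Granger causality (Barnett, Barrett and Seth 2009). Under the conditions of Corollary 1, the nonlinear quantity is bracketed by two linear ones that are computed from $B$ and $A$.

## 5 Comparing with other bounds

The function $\gamma_{ij}$ is the local dependence function of Holland and Wang (1987). See also Jones (1996), and Bruynooghe and Wynn (2011) for its relation to conditional independence. Conditional normal scores have been used for local Gaussian correlation by Berentsen et al. (2014).

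Upper bounds on covariances in terms of second derivatives of $\log f$ go back to Brascamp and Lieb (1976) and Helffer and Sjöstrand (1994). Lemma 1 below is the dual form of the one-dimensional Brascamp–Lieb inequality. Menz (2014) bounds covariances through the inverse of a matrix of conditional Poincaré constants and uniform bounds on $|\gamma_{ij}|$. Arnese and Lacker (2026) use mixed derivatives to prove approximate independence of typical marginals. Our passage from Fisher information to mutual information follows Efroimovich (1979) and Aras et al. (2019).

Another line of work starts from pairwise maximal correlations, or angles between subspaces, and derives global bounds. It includes Peyre (2010), Kassabov (2011), Leake and Oveis Gharan (2025), and Leake and Li (2026), whose bounds are attained by Gaussian systems. The principle that upper bounds on angles propagate as they do in the Gaussian case belongs to that literature. Theorem 1 adds the sharp link to a pointwise quantity and the comparison of mutual informations. Theorem 3 also uses signs, which maximal correlations do not record.

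For the Gibbs sampler, Ascolani, Lavenant and Zanella (2024) prove entropy contraction for log-concave targets in terms of a global condition number. In particular, $\lambda(X)\ge m/M$ if $m\mathbf I\preceq\nabla^2U\preceq M\mathbf I$. We borrow their idea of using triangular maps, in linearized form. Statement (3) contains this spectral gap bound and compares curvatures only at the same point. It does not give their stronger conclusion on entropy.

For MTP$_2$ densities, positive association and closure under marginalization are classical (Fortuin, Kasteleyn and Ginibre 1971; Karlin and Rinott 1980), and our induction follows the classical one. Johnson (2004) and Madiman, Melbourne and Roberto (2025) prove entropy power inequalities for sums of positively dependent variables. Combining normal scores with Jensen's inequality for the logarithm of a derivative is an idea used by Rioul (2017). We know of no earlier form of Theorem 2 or Corollary 1.

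## 6 Conclusion and outlook

On the conditional normal scale, the size of a local partial correlation has a global meaning. Under the conditions above, bounds on it pass through conditioning and marginalization just as Gaussian partial correlations would.

Three matters remain open. The upper bounds use suprema, and are uninformative on regions where $|\alpha_{ij}|$ approaches one. We have not treated the estimation of $\alpha$, for which uniform confidence bands would turn the theorems into confidence bounds. We also do not know whether Theorem 3 holds for $\alpha$ with entropy in place of variance.

## 7 Appendix

### 7.1 Reduction to compact boxes

Let $R_n$ be compact boxes increasing to $\Omega$ (to $Q$ for Theorem 1). An index $n$ refers to the law conditioned on $R_n$. For this law all marginal densities are smooth and positive up to the boundary, and conditional expectations of smooth functions are smooth. We use the limits

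$$
r(X_S,X_T)\le\liminf r_n(X_S,X_T),\qquad I(X_S;X_T)\le\liminf I_n(X_S;X_T),\qquad \lambda(X)\ge\limsup\lambda_n, \tag{4}
$$

$$
\limsup I_n(X_S;X_T\mid X_C)\le I(X_S;X_T\mid X_C). \tag{5}
$$

The laws converge in total variation. The first claim in (4) follows because bounded functions suffice in the definition of $r$. The second is lower semicontinuity of relative entropy. For the third, $\operatorname{Var}_ng\to\operatorname{Var}g$, and $P(R_n)E_n(g-E_{n,i}g)^2\le E(g-E_ig)^2$ because a conditional mean minimizes squared error.

For (5), let $D$ be the indicator of $R_n$. Then

$$
P(R_n)\,I_n(X_S;X_T\mid X_C)\le I(X_S;X_T\mid X_C,D)\le I(X_S;X_T\mid X_C)+H(D),
$$

and the Shannon entropy $H(D)$ tends to zero.

### 7.2 Triangular fields

In this section and the next, $f$ denotes the density conditioned on a compact box, and $\|\cdot\|$ is the norm in $L^2(f)$. The functions $\sigma_i$ and $\alpha_{ij}$ remain those of the original law. They may be replaced throughout by $\sigma_i^\circ$ and $\alpha_{ij}^\circ$.

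For smooth $v$ vanishing at both endpoints of the $i$th interval, put $\delta_iv=-\partial_i(fv)/f$. Then $E_i\delta_iv=0$ and $E[h\,\delta_iv]=E[v\,\partial_ih]$. If $v$ depends only on $x_V$ and $i\in V$, integrating out the other variables gives

$$
E[\delta_iv\mid X_V]=\delta_i^Vv, \tag{6}
$$

where $\delta_i^V$ is the same operator for the marginal density $f_V$.

**Lemma 1.** *$\|v/\sigma_i\|\le\|\delta_iv\|$.*

*Proof.* Fix $x_{-i}$, and write $e^{-U}$ for $f$ as a function of $x_i$. Then $\delta_iv=-v'+U'v$, and two integrations by parts give

$$
\int(\delta_iv)^2e^{-U}=\int(v'^2+U''v^2)e^{-U}\ge\int U''v^2e^{-U}.
$$

This is the claim for $\sigma_i^\circ$. For $\sigma_i$, use $t=N_i(x)$ as the variable and put $u=v/\sigma_i$. The density becomes proportional to $\phi(t)$ on an interval, and $\delta_iv=-u'(t)+tu(t)$. Apply the same inequality with $U=t^2/2$. ∎

Given an ordering of the coordinates, call $(v_1,\dots,v_p)$ *triangular* if each $v_i$ is smooth, depends only on $x_{\le i}=(x_1,\dots,x_i)$, and vanishes at the endpoints of the $i$th interval.

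**Lemma 2.** *(i) For a triangular field and $i\ne j$,*

$$
E[\delta_iv_i\,\delta_jv_j]=-E\Big[\alpha_{ij}\frac{v_i}{\sigma_i}\frac{v_j}{\sigma_j}\Big].
$$

*(ii) For smooth $g$ and $0\le k\le p$, there is a triangular field with $g-E[g\mid X_{\le k}]=\sum_{j>k}\delta_jv_j$.*

*Proof.* (i) Let $i<j$. Since $v_i$ is free of $x_j$, we have $\partial_j\delta_iv_i=-\gamma_{ij}v_i$. Now use $E[h\,\delta_jv_j]=E[v_j\partial_jh]$.

(ii) Put $g_k=g-E[g\mid X_{\le k}]$. Given a smooth $g_{j-1}$ with $E[g_{j-1}\mid X_{\le j-1}]=0$, define

$$
v_j=-\frac1{f_{\le j}}\int^{x_j}E[g_{j-1}\mid X_{\le j}]\,f_{\le j}\,dx_j,\qquad g_j=g_{j-1}-\delta_jv_j,
$$

where the integral starts at the left endpoint. Then $v_j$ vanishes at both endpoints, and $E[g_j\mid X_{\le j}]=0$ by (6). At the last step this says that $g_p=0$. ∎

Part (ii) and the next lemma hold for any smooth positive density on a compact box, and in particular for the marginals of $f$.

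**Lemma 3.** *Let the coordinates consist of $S$ followed by $T$, and let $0\le\rho<1$. Suppose that for every triangular field the sums $\xi=\sum_{i\in S}\delta_iv_i$ and $\eta=\sum_{j\in T}\delta_jv_j$ satisfy $|E\xi\eta|\le\rho\|\xi\|\|\eta\|$. Then $r(X_S,X_T)\le\rho$. If $|S|=1$, then also $I(X_S;X_T)\le-\frac12\log(1-\rho^2)$.*

*Proof.* Let $g(x_S)$ be smooth and centered. Lemma 2(ii) for $f_S$ gives $g=\sum_{i\in S}\delta_i^Sv_i$. The sum $\xi=\sum_{i\in S}\delta_iv_i$ satisfies $E[\xi\mid X_S]=g$ and $E[\xi\mid X_T]=0$. By Lemma 2(ii) again, $\eta=g-\xi$ has the form $\sum_{j\in T}\delta_jv_j$. Hence

$$
\|g\|^2\ge\|\xi\|^2+\|\eta\|^2-2\rho\|\xi\|\|\eta\|\ge(1-\rho^2)\|\xi\|^2. \tag{7}
$$

Moreover, $\|g\|^2=E[g\xi]=E[(g-E[g\mid X_T])\xi]$. Cauchy–Schwarz and (7) give $\|g-E[g\mid X_T]\|^2\ge(1-\rho^2)\|g\|^2$, which is $\|E[g\mid X_T]\|\le\rho\|g\|$. Smooth functions are dense, so $r(X_S,X_T)\le\rho$.

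If $S=\{1\}$, then

$$
\xi=g-v_1\,\partial_1\log f(x_T\mid x_1),\qquad v_1=-\frac1{f_1}\int^{x_1}gf_1 .
$$

The map $g\mapsto\xi$ is continuous in $L^2$, so (7) extends to the normal score $g=Z=\Phi^{-1}(F_1(X_1))$. In that case $v_1=\phi(z)/f_1=dx_1/dz$, and $\xi=-\partial_z\log f(z\mid x_T)$. By (7), the Fisher information $J(x_T)$ of the conditional density of $Z$ has mean at most $(1-\rho^2)^{-1}$.

Stam's (1959) inequality states that a density on $\mathbb R$ with finite variance and Fisher information $J$ has entropy at least $\frac12\log(2\pi e/J)$. With Jensen's inequality it gives

$$
I(X_1;X_T)=\mathcal H(Z)-\mathcal H(Z\mid X_T)\le\tfrac12\log EJ\le-\tfrac12\log(1-\rho^2).\qquad∎
$$

### 7.3 Proofs of Theorems 1 and 3

**Theorem 1.** By Property 4, which also holds for $\alpha^\circ$, we may take $C=\emptyset$. By (4) we may work on a compact box. Let $W$ be the set of remaining indices, and order the coordinates as $S,T,W$. Put $K=\mathbf I-A$. Since $A\ge0$ and $K$ is positive definite, $A$ has spectral radius below one. Hence $K_{WW}^{-1}=\sum_m(A_{WW})^m\ge0$. Let $L$ be the Schur complement of $K_{WW}$ in $K$, which is the precision matrix of $G^A_{S\cup T}$.

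We verify the hypothesis of Lemma 3 for the marginal on $V=S\cup T$. Take a triangular field on $V$, and put $\xi=\sum_{i\in S}\delta_i^Vv_i$ and $\eta=\sum_{j\in T}\delta_j^Vv_j$. By (6) and Lemma 2(ii), the field extends to a triangular field on all coordinates such that

$$
\xi=\sum_{i\in S\cup W}\delta_iv_i. \tag{8}
$$

Put $a_i=\|\delta_iv_i\|$. Lemmas 1 and 2(i) give

$$
|E[\delta_iv_i\,\delta_jv_j]|\le A_{ij}a_ia_j\qquad(i\ne j). \tag{9}
$$

Expanding the square of (8) and then minimizing over $a_W$, we get

$$
\|\xi\|^2\ge\sum_{i,j\in S\cup W}K_{ij}a_ia_j\ge a_S^\top L_{SS}a_S .
$$

The same argument, with a separate extension to $W$, gives $\|\eta\|^2\ge a_T^\top L_{TT}a_T$.

For $k\in W$ the function $\xi$ is free of $x_k$, so

$$
0=E[\xi\,\delta_kv_k]\ge a_k\Big(a_k-\sum_{i\in S\cup W}A_{ki}a_i\Big).
$$

The bracket is therefore non-positive, trivially so if $a_k=0$. Thus $K_{WW}a_W\le A_{WS}a_S$, and $a_W\le K_{WW}^{-1}A_{WS}a_S$.

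Since $\xi$ is a function of $X_V$, (6) gives $E\xi\eta=\sum_{j\in T}E[\xi\,\delta_jv_j]$. By (8), (9) and (1),

$$
|E\xi\eta|\le a_T^\top(A_{TS}+A_{TW}K_{WW}^{-1}A_{WS})a_S=-a_T^\top L_{TS}a_S\le r(G_S^A,G_T^A)\,\|\xi\|\|\eta\| .
$$

Lemma 3 now gives the bound on maximal correlation, and the bound on information when $|S|=1$. For general $S$, use the chain rule

$$
I(X_S;X_T)=\sum_{i\in S}I(X_i;X_T\mid X_{\{k\in S:\,k<i\}}).
$$

The case just proved applies to each conditional law, so each term is at most its Gaussian counterpart. These counterparts sum to $I(G_S^A;G_T^A)$. ∎

**Theorem 3.** We again work on a compact box. For a triangular field put $u_i=v_i/\sigma_i$ and $a_i=\|\delta_iv_i\|$. For any index set $V$, Lemmas 1 and 2(i) give

$$
\Big\|\sum_{i\in V}\delta_iv_i\Big\|^2=\sum_{i\in V}a_i^2-E[u_V^\top\alpha_{VV}u_V],\qquad \|u_i\|\le a_i. \tag{10}
$$

Let $\lambda_*=\inf_x\lambda_{\min}(\mathbf I-\alpha(x))$, which lies in $[0,1]$. Write a smooth centered $g$ as $\sum_i\delta_iv_i$. Since $u^\top\alpha u\le(1-\lambda_*)|u|^2$, (10) gives $\|g\|^2\ge\lambda_*\sum_i a_i^2$. On the other hand,

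$$
\|g\|^2=\sum_iE[(g-E_ig)\,\delta_iv_i]\le\Big(\sum_i\|g-E_ig\|^2\Big)^{1/2}\Big(\sum_ia_i^2\Big)^{1/2}.
$$

Together these yield $\lambda_*\|g\|^2\le\sum_i\|g-E_ig\|^2$. Density of smooth functions and (4) prove the first claim.

For the second, let $\rho$ be the supremum in the statement. We may assume $\rho<1$. Put $q_V=u_V^\top(\mathbf I-\alpha)_{VV}u_V$. By (1), $|u_S^\top\alpha_{ST}u_T|\le\rho\sqrt{q_Sq_T}$ at each point. By (10), $Eq_S\le\|\xi\|^2$ and $Eq_T\le\|\eta\|^2$. Since $E\xi\eta=-E[u_S^\top\alpha_{ST}u_T]$, Cauchy–Schwarz verifies the hypothesis of Lemma 3, and (4) completes the proof. ∎

### 7.4 Eliminating a variable under positive dependence

In this section $f$ is any smooth positive density on a compact box with $\gamma_{ij}\ge0$ for $i\ne j$. The $\sigma_i$ are now computed from this density. They are bounded, and

$$
s_i:=\operatorname{GM}(\sigma_i)=(2\pi e)^{-1/2}\exp\mathcal H(X_i\mid X_{-i}). \tag{11}
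$$

Put $\Gamma_{ij}=\operatorname{GM}(\gamma_{ij})$. The role of the precision matrix will be played by $K(f)$, defined by

$$
K(f)_{ii}=s_i^{-2},\qquad K(f)_{ij}=-\Gamma_{ij}\quad(i\ne j).
$$

For bounded non-negative functions, the geometric mean is multiplicative. It satisfies $\operatorname{GM}(u+w)\ge\operatorname{GM}(u)+\operatorname{GM}(w)$, and it does not decrease under conditional expectation. Both inequalities follow from Jensen's inequality.

**Lemma 4.** *Let $g,h$ be smooth and non-decreasing in $x_k$. Then $\operatorname{Cov}_k(g,h)\ge0$ and*

$$
E\operatorname{Cov}_k(g,h)\ge\operatorname{GM}(\operatorname{Cov}_k(g,h))\ge s_k^2\operatorname{GM}(\partial_kg)\operatorname{GM}(\partial_kh). \tag{12}
$$

*If also $\partial_ig\ge0$ for some $i\ne k$, then $\partial_iE_kg\ge0$ and*

$$
\operatorname{GM}(\partial_iE_kg)\ge\operatorname{GM}(\partial_ig)+s_k^2\,\Gamma_{ik}\operatorname{GM}(\partial_kg). \tag{13}
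$$

*Proof.* Given $X_{-k}$, write $g$ and $h$ as functions $\bar g,\bar h$ of the standard normal variable $N=N_k$. Their derivatives are the bounded non-negative functions $\sigma_k\partial_kg$ and $\sigma_k\partial_kh$. With $N'$ an independent copy of $N$, the Gaussian covariance identity (Houdré and Pérez-Abreu 1995) states that

$$
\operatorname{Cov}(\bar g(N),\bar h(N))=\int_0^1E\big[\bar g'(N)\,\bar h'(tN+\sqrt{1-t^2}\,N')\big]\,dt .
$$

Both arguments are standard normal. By Jensen's inequality the integrand is at least $\exp\{E\log\bar g'(N)+E\log\bar h'(N)\}$. Taking the geometric mean over $X_{-k}$ gives (12).

Next, $\partial_iE_kg=E_k\partial_ig+\operatorname{Cov}_k(g,\partial_i\log f)$. The function $\partial_i\log f$ has derivative $\gamma_{ik}\ge0$ in $x_k$, so (12) gives (13). ∎

Write $M/k$ for the Schur complement with entries $M_{ij}-M_{ik}M_{kj}/M_{kk}$.

**Lemma 5.** *Let $\tilde f$ be the density of $X_{-k}$. Then $\log\tilde f$ has non-negative mixed second derivatives, and $K(\tilde f)\le K(f)/k$.*

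*Proof.* We have $\partial_j\log\tilde f=E_k\partial_j\log f$. Applying Lemma 4 to $g=\partial_j\log f$ gives $\tilde\gamma_{ij}\ge0$ and $\tilde\Gamma_{ij}\ge\Gamma_{ij}+s_k^2\Gamma_{ik}\Gamma_{jk}$. This settles the off-diagonal entries.

For the diagonal, fix $i\ne k$. Put $b=s_is_k\Gamma_{ik}$, and let $\iota$ be the mutual information of $X_i$ and $X_k$ given all other variables. By (11), $s_i/\tilde s_i=e^{-\iota}$. Let $\tilde F$ be the conditional distribution function of $X_i$ given the other variables under $\tilde f$, and put $\tilde N=\Phi^{-1}(\tilde F)$. For $0<\epsilon<1/2$ define

$$
g_0=\Phi^{-1}\{\epsilon+(1-2\epsilon)\tilde F\},\qquad g_1=E_ig_0,\qquad g_2=E_kg_1,\qquad g_3=E_ig_2,\ \dots
$$

By Lemma 4, the even terms are non-decreasing in $x_i$ and free of $x_k$. The odd terms are non-decreasing in $x_k$ and free of $x_i$. Let $c_m=s_i\operatorname{GM}(\partial_ig_m)$ for even $m$, and $c_m=s_k\operatorname{GM}(\partial_kg_m)$ for odd $m$. Then (13) gives $c_{m+1}\ge bc_m$, and (12) gives $\|g_m-g_{m+1}\|^2\ge c_m^2$. Each step is an orthogonal projection and $|g_0|\le|\tilde N|$, so

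$$
1\ge\|g_0\|^2\ge\sum_{m\ge0}\|g_m-g_{m+1}\|^2\ge E\operatorname{Var}_ig_0+c_0^2\sum_{m\ge1}b^{2m}.
$$

As $c_0>0$, this forces $b<1$. Let $\epsilon\to0$. Then $g_0\to\tilde N$ in $L^2$. Since $\partial_ig_0=(1-2\epsilon)\partial_i\tilde F/\phi(g_0)$, it follows that $c_0\to s_i/\tilde s_i=e^{-\iota}$. Hence

$$
e^{-2\iota}\le E\operatorname{Var}_i\tilde N\le1-e^{-2\iota}\frac{b^2}{1-b^2},
\qquad\text{and so}\qquad e^{-2\iota}\le1-b^2. \tag{14}
$$

The last inequality is $\tilde s_i^{-2}\le s_i^{-2}-s_k^2\Gamma_{ik}^2$, as required. ∎

For $u\in[0,\infty)^p$, write $g\triangleright u$ if $g$ is smooth and increasing and $s_i\operatorname{GM}(\partial_ig)\ge u_i$ for all $i$. This relation is preserved by non-negative linear combinations.

**Lemma 6.** *Let $B'$ be symmetric with zero diagonal, and let $0\le B'_{ij}\le s_is_j\Gamma_{ij}$ for $i\neq j$. Then $\mathbf I-B'$ is positive definite. Put $G=G^{B'}$, and define $\Pi_V$ by $E[u^\top G\mid G_V]=(\Pi_Vu)^\top G$. Then:*

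*(i) $I(X_S;X_T\mid X_C)\ge I(G_S;G_T\mid G_C)$.*

*(ii) $\Pi_V\ge0$, and $g\triangleright u$ implies $E[g\mid X_V]\triangleright\Pi_Vu$.*

*(iii) If $g\triangleright u$ and $h\triangleright w$, then $\operatorname{Cov}(g,h)\ge\operatorname{Cov}(u^\top G,w^\top G)$.*

*Proof.* Let $M\le M'$ be symmetric with non-positive off-diagonal entries, and let $M$ be positive definite. Write $|y|$ for the vector of absolute values. Then $y^\top M'y\ge|y|^\top M|y|$, so $M'$ is positive definite. The formula for the Schur complement shows that $M/k\le M'/k$, and that both again have non-positive off-diagonal entries.

We first show by induction on $p$ that $K(f)$ is positive definite. The case $p=1$ is clear. If $K(\tilde f)$ is positive definite, so is $K(f)/k$ by Lemma 5, and hence so is $K(f)$.

Rescale the coordinates so that all $s_i=1$. Then $K(f)\le\mathbf I-B'$, so the latter is positive definite. Let $M^V$ be the precision matrix of $G_V$. Eliminating one variable at a time, Lemma 5 gives

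$$
K(f_V)\le M^V\qquad\text{for every non-empty }V. \tag{15}
$$

Thus $K(f_V)$ has the smaller diagonal entries, and the larger off-diagonal entries in absolute value.

(i) Apply (14) to $f_V$ with $V=\{i,k\}\cup C$. By (15), its $b$ is at least the partial correlation of $G_i$ and $G_k$ given $G_C$, which is non-negative. This proves (i) for single indices. The chain rule, applied to both $S$ and $T$, gives the general case.

(ii) Let $g\triangleright u$ depend only on $x_V$, and integrate out some $k\in V$ under $f_V$. By (13) and (15), the result is increasing. For $i\in V\setminus\{k\}$, its $i$th derivative has geometric mean at least $u_i-u_kM^V_{ik}/M^V_{kk}$. These non-negative numbers are the coefficients of $E[u^\top G\mid G_{V\setminus k}]$. Iterate, starting from the full index set.

(iii) At the same step, (12) and (15) give

$$
E\operatorname{Cov}(g,h\mid X_{V\setminus k})\ge u_kw_k/M_{kk}^V=\operatorname{Cov}(u^\top G,w^\top G\mid G_{V\setminus k}).
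$$

Eliminate all variables in turn, using (ii), and sum by the law of total covariance. ∎

### 7.5 Proof of Theorem 2

We must first control how truncation changes $\sigma_i$. Let $m_n(x_{-i})$ be the conditional probability that $X_i$ lies in the $i$th side of $R_n$. On $R_n$,

$$
\log(\sigma_{i,n}/\sigma_i)=\log m_n+\tfrac12(N_i^2-N_{i,n}^2).
$$

Here $E_nN_{i,n}^2=1$ and $E_nN_i^2\to1$. Also $P(R_n)E_n|\log m_n|\le E|m_n\log m_n|\to0$, by bounded convergence. Hence $E_n\log(\sigma_{i,n}/\sigma_i)\to0$.

Monotone convergence gives $\liminf\operatorname{GM}_n(u)\ge\operatorname{GM}(u)$ for any fixed $u\ge0$. Since truncation does not change $\gamma_{ij}$, we obtain

$$
\liminf s_{i,n}s_{j,n}\Gamma_{ij,n}\ge B_{ij},\qquad
\liminf s_{i,n}\operatorname{GM}_n(\partial_ig)\ge\operatorname{GM}(\sigma_i\partial_ig) \tag{16}
$$

for smooth increasing $g$. For fixed $0<\theta<1$, Lemma 6 therefore applies on $R_n$ with $B'=\theta B$, for all large $n$.

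*Part (a).* Lemma 6(i) and (5) prove (a) with $\theta B$ in place of $B$. In particular,

$$
[(\mathbf I-\theta B)^{-1}]_{ii}=\exp\{2I(G_i^{\theta B};G_{-i}^{\theta B})\}\le\exp\{2I(X_i;X_{-i})\}<\infty .
$$

The trace of the inverse stays bounded as $\theta\to1$, so $\mathbf I-B$ is positive definite. Part (a) follows by continuity.

*Part (c).* By (16), $g\triangleright\theta u$ and $h\triangleright\theta w$ on $R_n$ for large $n$. Apply Lemma 6(iii), let $n\to\infty$, and then let $\theta\to1$.

*Part (b).* Put $g_n=\sum_{i\in S}F_{i,n}(x_i)$, where $F_{i,n}$ is the marginal distribution function on $R_n$. These functions converge uniformly to $g=\sum_{i\in S}F_i(x_i)$. For $i\in S$, (11) gives

$$
s_{i,n}\operatorname{GM}_n(\partial_ig_n)=(2\pi e)^{-1/2}\exp\{-I_n(X_i;X_{-i})\}.
$$

By (5) and condition 2, there is a $c>0$ such that $g_n\triangleright c\mathbf 1_S$ for large $n$.

Let $\mathcal P$ be an operator built from conditional expectations given subvectors, by finitely many compositions and convex combinations. Let $\mathcal P_n$ be its version on $R_n$. Let $H$ be the non-negative matrix built in the same way from the $\Pi_V$ of $G^{\theta B}$. By Lemma 6(ii) and (iii), for each $m$,

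$$
\operatorname{Var}_n(\mathcal P_n^mg_n)\ge c^2\operatorname{Var}\{(H^m\mathbf 1_S)^\top G^{\theta B}\}.
$$

The formula $E_n[h\mid X_V]=E[h1_{R_n}\mid X_V]/P(R_n\mid X_V)$ shows that these operators preserve bounded convergence in probability. The left side therefore tends to $\operatorname{Var}(\mathcal P^mg)$.

Suppose that $H$ maps $\mathbb R^S$ into itself, and let $\varrho$ be its spectral radius there. The largest entry of $H^m\mathbf 1_S$ is the largest row sum of a non-negative matrix, so it is at least $\varrho^m$. Consequently

$$
\operatorname{Var}(\mathcal P^mg)\ge c'\varrho^{2m}\qquad\text{for all }m, \tag{17}
$$

where $c'>0$ does not depend on $m$. We make two choices of $\mathcal P$.

First take $\mathcal Ph=E[E[h\mid X_T]\mid X_S]$. Then $\operatorname{Var}(\mathcal P^mg)\le r(X_S,X_T)^{4m}\operatorname{Var}g$. With $\Sigma=(\mathbf I-\theta B)^{-1}$, the matrix $H$ acts on $\mathbb R^S$ as $\Sigma_{SS}^{-1}\Sigma_{ST}\Sigma_{TT}^{-1}\Sigma_{TS}$. Hence $\varrho=r(G_S^{\theta B},G_T^{\theta B})^2$.

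Next take $S=\{1,\dots,p\}$ and $\mathcal P=p^{-1}\sum_iE_i$. This operator is self-adjoint and positive semidefinite, with norm $1-\lambda(X)/p$ on centered functions. Here $H=\mathbf I-(\mathbf I-\theta B)/p$, so $\varrho=1-\lambda_{\min}(\mathbf I-\theta B)/p$.

In both cases, take $m$th roots in (17), let $m\to\infty$, and then let $\theta\to1$. ∎

### 7.6 Proof of Theorem 4

Suppose that $X$ has a Gaussian copula. For almost every $x_{-i}$, $N_i$ is an increasing affine function of the marginal normal score of $x_i$. That score is therefore a diffeomorphism, and Properties 1 and 2 apply.

For the converse, first let $p=2$ and $\alpha_{12}\equiv\rho$. After a reflection we may assume $0\le\rho<1$. Let $Z=z(X_1)$ be the normal score of $X_1$, and let $Z_n=z_n(X_1)$ be its version on $R_n$.

By Theorem 1, both $I_n(X_1;X_2)$ and $I(X_1;X_2)$ are at most $-\frac12\log(1-\rho^2)$. By (16), the constant $b_n$ in (14) satisfies $\liminf b_n\ge\rho$. Hence (14) gives $\limsup E_n\operatorname{Var}_n(Z_n\mid X_2)\le1-\rho^2$. Now

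$$
E\operatorname{Var}(Z\mid X_2)=\frac12\iiint\{z(s)-z(t)\}^2\,\frac{f(s,y)f(t,y)}{f_2(y)}\,ds\,dt\,dy,
$$

and the corresponding integrands on $R_n$ converge pointwise. Fatou's lemma gives $E\operatorname{Var}(Z\mid X_2)\le1-\rho^2$. The bound on $I(X_1;X_2)$ gives $\mathcal H(Z\mid X_2)\ge\frac12\log\{2\pi e(1-\rho^2)\}$.

The mean relative entropy of the conditional law of $Z$ with respect to $\mathcal N(E[Z\mid X_2],1-\rho^2)$ is therefore

$$
-\mathcal H(Z\mid X_2)+\tfrac12\log\{2\pi(1-\rho^2)\}+\frac{E\operatorname{Var}(Z\mid X_2)}{2(1-\rho^2)}\le0 .
$$

So the two laws agree almost surely. It follows that $\sigma_1(x_1,x_2)=\sqrt{1-\rho^2}/z'(x_1)$ for almost every $x_2$ and all $x_1$.

For general $p$, apply this to every bivariate conditional law. For each $j\ne i$, the function $\sigma_i$ is almost everywhere free of $x_j$. Fubini's theorem and continuity in $x_i$ give a smooth positive $\tau_i$ such that $\sigma_i(x)=\tau_i(x_i)$ for almost every $x_{-i}$ and all $x_i$.

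Change to the coordinates $t_i=\int dx_i/\tau_i$. For almost every $x_{-i}$, $t_i$ differs from $N_i$ by a constant. Hence it ranges over $\mathbb R$ and is conditionally normal with variance one. In these coordinates $\partial_i^2\log f=-1$ and $\partial_i\partial_j\log f=\alpha_{ij}$ almost everywhere, and so everywhere by continuity. Thus $\log f$ is quadratic on $\mathbb R^p$, and the transformed vector is Gaussian. ∎
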